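# Instance-Wise Optimality of Importance Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance labeling draws the points to be labeled independently from a distribution chosen by the learner. Murata and Suzuki (2021) asked which such schemes improve on uniform labeling, and on which problems. We answer this for every bounded model class, input distribution and noise level, for learners that tolerate misspecification in $L^2$.

We define an entropy ratio that bounds from below the number of labels used by any label-blind design. It depends on the design only through its one-point marginal, and independent sampling nearly attains it. Consequently, if any design achieves approximation factor $A$ with $n$ labels, then $\widetilde O(n^{1+1/k})$ independent draws from its marginal achieve factor $O(kA^k)$, for every $k$. A construction based on secret sharing shows that the exponent $1+1/k$ is sharp.

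For regression in a reproducing kernel Hilbert space (RKHS), we give explicit formulas, valid for every bounded kernel, for the label complexity of uniform labeling and of the best sequential learner. Gradient descent attains the latter up to a logarithmic factor, with a labeling distribution found by convex programming.

## 1 Introduction

When inputs are cheap and labels are expensive, a learner must decide which inputs to label. The decision often has to be made before any label is seen. The simplest such rule, *importance labeling*, fixes a distribution on the inputs and samples from it independently.

Murata and Suzuki (2021) studied this rule for kernel regression. Their scheme, CRED, samples according to each point's contribution to the effective dimension. At low noise its error bound is much better than the known bound for uniform labeling. They posed the general question of which scheme beats uniform labeling and when, and they proposed neural networks as the next case to study.

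A comparison of upper bounds leaves three things undecided:

- whether uniform labeling is really worse on a given problem;
- which labeling distribution is best;
- whether independent sampling is the right family at all, since stratified, determinantal and other dependent designs might do far better on nonlinear models.

We settle all three, up to subpolynomial factors, for learners that satisfy an oracle inequality. The class and the input distribution are fixed and arbitrary, so each lower bound applies to the same problem as the upper bound it matches.

### Main Contributions

- We define a *labeling complexity* $\mathcal D_Q$ for every bounded class and every distribution $Q$. Any design with marginal $Q$ needs $\widetilde\Omega(\mathcal D_Q)$ labels, and $\widetilde O(\mathcal D_Q^{1+1/k})$ independent labels from $Q$ suffice. So dependence between the labeled points never improves the exponent of a learning rate (Theorem 4.3).
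- Dependence can nevertheless be worth more than any power of a logarithm. The trade-off between labels and accuracy in Theorem 4.3 is sharp for every $k$ (Theorem 4.4).
- For every bounded kernel and input distribution, we determine the label complexity of the best sequential learner and of uniform labeling (Theorems 5.1 and 5.2). There are two sources of gain. One acts at low noise. The other can improve the exponent even at constant noise.

Table 1 compares these results with the earlier bounds.

| Labeling | Class | Labels for error $\epsilon$ | Lower bound on every instance |
|---|---|---|---|
| Uniform (Pillaud-Vivien et al., 2018) | RKHS | $\mathcal F_\infty+\sigma^2\mathcal N_\infty/\epsilon^2$ | no |
| CRED (Murata and Suzuki, 2021) | RKHS | $\mathcal N_\infty+\sigma^2\mathcal N_\infty/\epsilon^2$ | no |
| Uniform (this paper) | RKHS | $\mathcal R+\sigma^2d/\epsilon^2$ | yes |
| Best scheme (this paper) | RKHS | $d+\sigma^2\mathcal W^2/\epsilon^2$ | yes, for sequential learners |
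| Any $Q$ (this paper) | any | $\mathcal D_Q$ | yes, for all designs with marginal $Q$ |

*Table 1. The quantities are defined in Sections 3 and 5. Up to constants and changes of scale, $\mathcal W^2\le d\le\mathcal N_\infty$ and $d\le\mathcal R\le\mathcal F_\infty$. Logarithms are omitted. Rows three and five also omit subpolynomial factors in labels and accuracy.*

### Related Work

**Linear and Kernel Models.** Independent leverage score sampling learns a $d$-dimensional model from $O(d\log d)$ labels (Cohen and Migliorati, 2017). Dependent designs remove the logarithm (Chen and Price, 2019; Chkifa and Dolbeault, 2024). Avron et al. (2019) treat Fourier kernels, and Gajjar et al. (2026) treat constrained regression. The dimension term in Theorem 5.1 is known to be necessary (Novak, 1992). For well-specified regression from random inputs, Pathak et al. (2024) express the minimax risk of each instance as a random matrix functional.

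**Nonlinear Models.** General bounds based on sensitivities multiply the total sensitivity by a dimension or an entropy (Langberg and Schulman, 2010; Adcock et al., 2023). This can lose a polynomial factor. Sharper results exist for particular families, such as single-index models (In et al., 2026). Determinantal sampling improves rates for sufficiently regular integrands (Bardenet et al., 2024). We know of no earlier comparison between independent sampling and all label-blind designs for a general regression class.

**Active Learning.** For classification, Hanneke and Yang (2015) analyze the worst case over input distributions. Price and Zhou (2023) compete with the best sequential learner on each instance, losing a factor of the log-cardinality of the class.

**Experimental Design.** The $L^1$ objective in Section 5 descends from Elfving (1952). Sampling by the square root of leverage appears in Sugiyama (2006). The duality between minimax and Bayes linear designs is classical (Pilz, 1991). Iterated Monte Carlo correction is used by Krieg (2019).

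**Entropy Methods.** Successive localization goes back to Le Cam (1973) and Birgé (1983). We use fractional covers as in Chen et al. (2024). Like Hopkins et al. (2022), we obtain covers by running a learner on artificial labels.

## 2 Problem Settings and Assumptions

### 2.1 Regression with Importance Labeling

Let $\mathcal X$ be a finite set with a known probability distribution $\rho$ of full support. For example, $\rho$ may be the empirical distribution of the unlabeled pool. None of our label bounds depends on $|\mathcal X|$. Let $F\subset\mathbb R^{\mathcal X}$ be a nonempty model class. A query at $x$ returns $y=g(x)+\xi$. The regression function $g$ is unknown and need not lie in $F$.

We distinguish three ways to choose the queries.

- A *sequential learner* may choose each query after seeing the earlier labels.
- A *design* is a random sequence $(x_1,\dots,x_n)$ with any joint law, chosen without seeing labels. Its *marginal* is $Q(x)=\frac1n\sum_i\mathbb P(x_i=x)$.
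- *Importance labeling from $Q$* is the design whose points are i.i.d. from a fixed distribution $Q$. *Uniform labeling* is the case $Q=\rho$.

Each may be followed by an arbitrary randomized estimator $\hat f$.

**Definition 2.1.** Let $A\ge1$ and $\epsilon>0$. A learner is *$(A,\epsilon)$-accurate* if, for every $g$, every admissible noise law and every $f\in F$,
$$\mathbb P\big(\|\hat f-f\|\le A\|g-f\|+\epsilon\big)\ge 2/3 .$$
A design is $(A,\epsilon)$-accurate if some estimator makes it so.

Up to constants, this is the usual oracle inequality. The bound $\|\hat f-g\|\le A\operatorname{dist}(g,F)+\epsilon$ implies $(A+1,\epsilon)$-accuracy.

**Notation.** The norm of $L^2(\rho)$ is $\|\cdot\|$, and $q=Q/\rho$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\widetilde O$ and $\widetilde\Omega$ hide polynomials in the number of stages $k$ and in the logarithms of the label budget, $A$ and $1/\epsilon$.

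### 2.2 Theoretical Assumptions

**Assumption 1 (Bounded class).** $|f(x)|\le1$ for all $f\in F$ and $x\in\mathcal X$.

No convexity or parametrization is assumed. Neural networks of any architecture with bounded outputs are included.

**Assumption 2 (Noise).** Every query receives fresh noise whose law depends only on the queried point. For a known $\sigma\ge0$, it satisfies $\mathbb Ee^{t\xi}\le e^{t^2\sigma^2/2}$ for all $t$.

The case $\sigma=0$ is agnostic active regression with a fixed vector of labels. Our lower bounds use only Gaussian noise. Both assumptions hold throughout.

## 3 Proposed Algorithm

**Behind Ideas.** Labels can fail to separate two functions for two reasons. A difference that is small in $L^2(\rho)$ can be erased by misspecification. A difference that is rarely sampled, or lies below the noise, contributes little information. We therefore set
$$\chi_Q(s)=\sum_xQ(x)\min\Big\{1,\frac{s(x)^2}{\sigma^2}\Big\},\qquad B_Q(\nu,\eta)=\{e+s:\ \|e\|\le\nu,\ \chi_Q(s)\le\eta\}.$$
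For $\sigma=0$ the minimum is read as $\mathbf 1\{s(x)\neq0\}$. Within a translate of $B_Q(\nu,\eta)$, an adversary with budget $\nu$ can limit each label to about $\eta$ units of information. The number of labels should then be at least the entropy of the models in that translate, divided by $\eta$.

**Definition 3.1 (Labeling complexity).** For $G\subset F$ and $r>0$, let $\mathcal H(G,r)=0$ if $G$ is empty or $\operatorname{diam}G\le2r$. Otherwise let
$$\mathcal H(G,r)=\inf_\Pi\ \sup_{f\in G}\ \log\frac1{\Pi\{u:\|u-f\|\le r\}},$$
where $\Pi$ ranges over probability measures on $\mathbb R^{\mathcal X}$. Define
$$\mathcal D_Q(A,\epsilon)=\sup_{h\in\mathbb R^{\mathcal X},\ \nu\ge0,\ \eta>0}\ \frac1\eta\,\mathcal H\Big(F\cap\big(h+B_Q(\nu,\eta)\big),\ A\nu+\epsilon\Big).$$

If $\operatorname{diam}G>2r$, two of the balls are disjoint, so $\mathcal H(G,r)\ge\log2$.

The same ratio drives an algorithm. Suppose a list of $e^H$ candidates contains an approximation of the target. Then $m$ independent labels confine the target to a translate of $B_Q(\nu,\eta)$ with $\eta\approx H/m$. The models in that translate have entropy at most about $H\mathcal D_Q/m$. Each stage therefore divides the entropy by $m/\mathcal D_Q$ and multiplies the radius by about $A$.

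**Concrete Algorithm.** Each stage minimizes a weighted and clipped squared loss,
$$\sum_j\min\Big\{\frac{(y_j-u(x_j))^2}{\sigma^2+\nu^2q(x_j)/\eta},\ 4R^2\Big\}.\tag{1}$$
The level $R$ and the batch size are given by Lemma A.1 with $\delta=1/k$. The inputs are a bound $D\ge\max\{1,\mathcal D_Q(A,\epsilon)\}$, a guess $\beta\ge\epsilon$ of the misspecification, and a failure probability $\gamma$. Appendix B removes the need to know $\beta$.

> **Algorithm 1 (Localization by importance labeling)**
>
> Set $L=(2D)^{1/k}$, $G_0=F$ and $r_0=\epsilon$. For $i=1,\dots,k$:
>
> 1. If $\mathcal H(G_{i-1},r_{i-1})=0$, leave the loop.
> 2. Choose $\Pi$ giving mass at least $\frac12\exp(-DL^{1-i})$ to every ball of radius $r_{i-1}$ centered in $G_{i-1}$. Draw from it a list $\mathcal C$ of $\lceil2\exp(DL^{1-i})\log(1/\gamma)\rceil$ candidates.
> 3. Put $\nu=r_{i-1}+\beta$ and $\eta=L^{-i}/2$. Label a fresh i.i.d. batch from $Q$, and let $\hat u$ minimize (1) over $\mathcal C$.
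> 4. Put $\nu_i=(1+1/k)\nu+\beta$, $\ G_i=F\cap(\hat u+B_Q(\nu_i,L^{-i}))$ and $r_i=A\nu_i+\epsilon$.
>
> Return any element of the last set constructed, or of $F$ if that set is empty.

All batches come from the same $Q$, so they can be labeled at once.

*Remark (Computational Tractability).* The lists can be exponentially long, and we claim no efficiency for Algorithm 1. The kernel methods of Section 5 need only convex programming and linear algebra.

## 4 Generalization Error Analysis

The proofs for this section are in Appendices B and C.

**Proposition 4.1 (Lower bound).** *If a design with $n$ labels and marginal $Q$ is $(A,\epsilon)$-accurate, then*
$$\mathcal D_Q(A,2\epsilon)\le25\,n\log\big(100\,n\lceil A/\epsilon\rceil\big).$$

**Proposition 4.2 (Upper bound).** *Let $\epsilon\le1$, let $D\ge\max\{1,\mathcal D_Q(A,\epsilon)\}$, and let $k\ge1$ be an integer. Put $A_k=168kA^k$. Importance labeling from $Q$ with*
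$$Ck^3D^{1+1/k}\log^2(2kD/\epsilon)$$
*labels is $(A_k,A_k\epsilon)$-accurate.*

Substituting the first bound into the second gives the main theorem.

**Theorem 4.3 (Optimality of importance labeling).** *Fix any $F$, $\rho$ and $\sigma$, and let $\epsilon\le1/2$. Suppose a design with $n$ labels and marginal $Q$ is $(A,\epsilon)$-accurate. Then, for every integer $k\ge1$, importance labeling from $Q$ with $\widetilde O(n^{1+1/k})$ labels is $(A_k,2A_k\epsilon)$-accurate.*

For the following consequences, suppose that $\log(1/\epsilon)=O(\log n)$.

**No Loss in the Exponent.** For constant $A$, take $k=\lceil\sqrt{\log n}\rceil$. Labels and error both grow by a factor $e^{O(\sqrt{\log n})}$. In particular, a design with marginal $\rho$, such as a proportionally stratified sample, cannot beat uniform labeling by a polynomial factor on any class.

**Logarithmic Loss for Sharp Guarantees.** If $A\le1+1/\log n$, take $k=\lceil\log n\rceil$. Then $\widetilde O(n)$ independent labels give factor $O(\log n)$.

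This covers the usual relative-error guarantee on a closed convex class. Let $p$ be the projection of $g$ onto $F$ and let $\Delta=\|g-p\|$. Suppose $\hat f\in F$ and $\|\hat f-g\|^2\le(1+a)\Delta^2+\epsilon^2$. Then $\|\hat f-p\|^2\le a\Delta^2+\epsilon^2$ and $\|p-f\|^2\le\|g-f\|^2-\Delta^2$. By Cauchy–Schwarz, we may take $A=\sqrt{1+a}$.

**When Importance Labeling Helps.** Ignore factors $n^{o(1)}$ in the number of labels, in $A$ and in $\epsilon$. Letting $k\to\infty$ slowly makes the two propositions match. Uniform labeling then has label complexity $\mathcal D_\rho$, and the best design has label complexity $\inf_Q\mathcal D_Q$. Their ratio is the gain available on the given problem.

*Remark.* It matters that $Q$ is fixed before $g$ is chosen. One cannot in general take $Q$ to be supported on a single realization of the design. The misspecification could then be placed on those few points at small cost in $L^2(\rho)$.

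*Remark (Pool size).* If a design labels $n$ members of an i.i.d. pool of size $N$ from $\rho$, then $q\le N/n$. Rejection sampling produces a draw from $Q$ using $N/n$ unlabeled points on average. So the pool grows by the same factor as the number of labels.

The factor $n^{1/k}$ in Theorem 4.3 is necessary, even if $Q$ may be chosen freely.

**Theorem 4.4 (Sharpness).** *Let $A\ge160$, and let $k\ge1$ and $L\ge Ck\log(2k)$ be integers. There are a class $F$, a uniform distribution $\rho$ and a number $\epsilon$ with $\log(1/\epsilon)=O(k\log(AL))$ such that the following hold for $\sigma=0$.*

1. *Some design with $n=\Theta(k^3L^k\log^2L)$ labels is $(A,\epsilon)$-accurate.*
2. *For every $Q$, importance labeling with at most $L^{k+1}/(10A^{2k})$ labels fails to be $(A',A'\epsilon)$-accurate, where $A'=\frac14(A/80)^{k+1}$.*

Fix $k$ and a large $A$, and let $L\to\infty$. Up to logarithms, $n^{1+1/k}$ is then exactly the budget at which the achievable factor falls from order at least $A^{k+1}$ to order at most $A^k$. Taking instead $A=160$ and $L=16^k$ shows that a loss of $e^{\Omega(\sqrt{\log n})}$, in labels or in accuracy, is unavoidable.

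## 5 Necessary and Sufficient Conditions for a Gain in RKHS

Let $F$ be the unit ball of an RKHS $H$ whose kernel satisfies $K(x,x)\le1$. Let $\Sigma$ be its covariance operator. The bounds of Murata and Suzuki use the mean $\mathcal N_\infty(\lambda)$ and the maximum $\mathcal F_\infty(\lambda)$ of $\|(\Sigma+\lambda)^{-1/2}K_x\|_H^2$ over $x$, with $\lambda=\epsilon^2$.

Let $E_\epsilon$ be the span of the eigenfunctions of $\Sigma$ with eigenvalue above $\epsilon^2$. Let $d(\epsilon)$ be its dimension and $P$ the orthogonal projection onto it. Then
$$Pf\in F\ \text{ and }\ \|f-Pf\|\le\epsilon\quad(f\in F),\qquad \epsilon\|u\|_H\le\|u\|\quad(u\in E_\epsilon).\tag{2}$$

**Definition 5.1.** Write an operator on $L^2(\rho)$ as $Tu=\sum_x\rho(x)u(x)T_x$ with $T_x\in L^2(\rho)$. Set
$$\mathcal W(A,\epsilon)=\min\Big\{\sum_x\rho(x)\|T_x\|:\ \|T\|_{\rm op}\le A,\ \ \sup_{f\in F}\|Tf-f\|\le\epsilon\Big\}.$$
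For $A\ge2$, let $\mathcal R(A,\epsilon)$ be the maximum of $\dim V/\rho(S)$ over nonempty $S\subset\mathcal X$ and subspaces $V\subset E_\epsilon$ satisfying
$$A^2\big(\|u\mathbf 1_{S^c}\|^2+\epsilon^2\|u\|_H^2\big)\le\|u\|^2\qquad\text{for all }u\in V.\tag{3}$$

The first quantity is the value of a convex program. The second is large when many directions of the model are concentrated on one rare set.

> **Algorithm 2 (Gradient descent with optimal importance labeling)**
>
> 1. Find an operator $T$ attaining $\mathcal W=\mathcal W(A,\epsilon)$, and replace it by $PT$. If $T=0$, return $0$.
> 2. Set $q(x)=\dfrac{\|T_x\|}{2\sum_z\rho(z)\|T_z\|}+\dfrac{\|T_x\|^2}{2\sum_z\rho(z)\|T_z\|^2}$ and $m=\lceil8A^2d(\epsilon)+2\sigma^2\mathcal W^2/\epsilon^2\rceil$.
> 3. Starting from $f_0=0$, perform $\lceil2\log_2(2/\epsilon)\rceil$ steps, each with $m$ fresh labels from $Q=q\rho$:
> $$f_{t+1}=\operatorname{Proj}_F\Big(f_t+\frac1m\sum_{j=1}^m\frac{y_j-f_t(x_j)}{q(x_j)}\,T_{x_j}\Big).$$

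The projection is taken in $L^2(\rho)$. The proofs for this section are in Appendix D.

**Theorem 5.1 (The best scheme).** *Let $\epsilon\le1$.*

1. *Algorithm 2 is $(CA,C\epsilon)$-accurate and uses at most $C\big(A^2d(\epsilon)+\sigma^2\mathcal W(A,\epsilon)^2/\epsilon^2\big)\log(2/\epsilon)$ labels.*
2. *Every $(A,\epsilon)$-accurate sequential learner needs at least $c\big(d(100\epsilon)+\sigma^2\mathcal W(100A,100\epsilon)^2/\epsilon^2\big)$ labels.*

**Theorem 5.2 (Uniform labeling).** *Let $A\ge2$ and $d=d(\epsilon)\ge1$.*

1. *For every integer $k\ge1$, uniform labeling is $((CA)^k,(CA)^k\epsilon)$-accurate with*
$$Ck\Big((1+\mathcal R(A,\epsilon))\,d^{1/k}\log(2kd)+\sigma^2d/\epsilon^2\Big)$$
*labels.*
2. *Every $(A,\epsilon)$-accurate design with marginal $\rho$ needs $\widetilde\Omega\big(\mathcal R(6A,\epsilon)+\sigma^2d(4\epsilon)/\epsilon^2\big)$ labels.*

We always have
$$\mathcal W(A,\epsilon)^2\le d(\epsilon)\le2\mathcal N_\infty(\epsilon^2),\qquad d(A\epsilon)\le\mathcal R(A,\epsilon)\le3\mathcal F_\infty(\epsilon^2).\tag{4}$$
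Up to the factors in the two theorems, selecting the labels saves the factor $\mathcal R/d$ at low noise and $d/\mathcal W^2$ at high noise.

**Example (No gain although $\mathcal N_\infty\ll\mathcal F_\infty$).** Suppose $\|u\|_{L^4(\rho)}^4\le\kappa\|u\|^4$ for all $u\in H$. Then
$$\mathcal R(A,\epsilon)\le2\kappa\,d(\epsilon),\qquad \mathcal W(A,\epsilon)^2\ge\frac{d(2\epsilon)}{16\kappa A^2}.\tag{5}$$
For bounded $\kappa$, no learner gains a polynomial factor at any noise level. This applies to a large pool from the truncated Gaussian model in Section 5 of Murata and Suzuki (2021), whose coordinates are independent, centered and of bounded kurtosis. In that model, the gap between $\mathcal N_\infty$ and $\mathcal F_\infty$ separates only the upper bounds.

**Example (Gain at constant noise).** Let $\mathcal X=\{1,\dots,N\}$ with $N$ large, let $K(i,j)=\mathbf 1\{i=j\}$, and let $\rho(j)\propto j^{-\alpha}$ with $\alpha>2$. The eigenvalues are $\rho(j)$, so $d(\epsilon)\asymp\epsilon^{-2/\alpha}$. The identity operator gives $\mathcal W\le\sum_j\sqrt{\rho(j)}=O(1)$.

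For $\sigma=1$, Algorithm 2 therefore reaches $\epsilon^2=\widetilde O(1/n)$. Uniform labeling is limited to $\epsilon^2=\widetilde\Omega(n^{-\alpha/(\alpha+1)})$, which is also the rate guaranteed for CRED.

## Conclusion and Future Work

Under an oracle inequality, the marginal of a label-blind design limits the rate it can achieve, and independent sampling from that marginal reaches the limit up to subpolynomial factors. We determined the remaining loss and computed the optimal and uniform label complexities for kernel regression.

The results treat $\rho$ as known and require robustness to misspecification. Outside RKHS, they do not compare with sequential learners. Computing a near-optimal $Q$ efficiently for neural networks remains open.

## A Auxiliary Results

**Lemma A.1 (One stage).** *Let $\mathcal C\subset\mathbb R^{\mathcal X}$ be finite, let $\nu>0$, and let $\eta,\delta,\gamma\in(0,1]$. Put $R^2=C\log(2/(\delta\eta))$. Let $\hat u$ minimize (1) over $\mathcal C$ on*
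$$m\ge\frac{CR^2\log(2|\mathcal C|/\gamma)}{\delta^2\eta}$$
*independent labels from $Q$. If some $u_0\in\mathcal C$ satisfies $\|g-u_0\|\le\nu$, then $g-\hat u\in B_Q((1+\delta)\nu,2\eta)$ with probability at least $1-\gamma$.*

*Proof.* Put $\tau=\nu^2/\eta$, $v=\sigma^2+\tau q$ and $\delta'=\delta/7$. On the support of $Q$, define $z_u=(g-u)/\sqrt v$ and $\zeta=\xi/\sqrt{v(x)}$. Let $\phi(t)=\min\{t^2,4R^2\}$, and set
$$Z_u=\phi(z_u(x)+\zeta)-\phi(\zeta),\qquad \Psi_u=\mathbb E_Q\min\{z_u^2,R^2\}.$$
The function $\hat u$ minimizes the sample mean $\bar Z_u$. Since $v\ge\tau q$, we have $\Psi_{u_0}\le\mathbb E_Qz_{u_0}^2\le\eta$.

Given $x$, the variable $\zeta$ is centered and $1$-sub-Gaussian. We choose the constant in $R$ so that $R\ge1$ and
$$4\,\mathbb E\big[\zeta^2\mathbf 1\{|\zeta|>R\}\mid x\big]\le8(R^2+2)e^{-R^2/2}\le\delta'\eta .$$
For a number $z$, let $z'$ be its truncation to $[-R,R]$. If $|\zeta|\le R$, then $\phi(z+\zeta)\ge(z'+\zeta)^2$. Otherwise $(z'+\zeta)^2\le4\zeta^2$. Hence
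$$(z'+\zeta)^2-4\zeta^2\mathbf 1\{|\zeta|>R\}\le\phi(z+\zeta)\le(z+\zeta)^2 .$$
Applying this with $z=z_u(x)$ and with $z=0$ gives
$$\Psi_u-\delta'\eta\le\mathbb EZ_u\le\mathbb E_Qz_u^2+\delta'\eta .$$

The function $\phi$ is $4R$-Lipschitz with values in $[0,4R^2]$. Thus $|Z_u|\le4R^2$ and $\mathbb EZ_u^2\le16R^2\Psi_u$. By Bernstein's inequality and a union bound, with probability at least $1-\gamma$, every $u\in\mathcal C$ satisfies
$$|\bar Z_u-\mathbb EZ_u|\le\delta'\Psi_u+\frac{CR^2\log(2|\mathcal C|/\gamma)}{\delta' m}\le\delta'(\Psi_u+\eta).$$
On this event,
$$(1-\delta')\Psi_{\hat u}-2\delta'\eta\le\bar Z_{\hat u}\le\bar Z_{u_0}\le(1+3\delta')\eta,$$
so $\Psi_{\hat u}\le(1+\delta)\eta$.

It remains to write $g-\hat u=e+s$. Where $q>0$ and $|z_{\hat u}|\le R$, let $e=(g-\hat u)\tau q/v$ and $s=(g-\hat u)\sigma^2/v$. Elsewhere let $e=0$ and $s=g-\hat u$. Then
$$\|e\|^2\le\tau\Psi_{\hat u}\le(1+\delta)\nu^2,\qquad \chi_Q(s)\le\Psi_{\hat u}\le2\eta .\qquad\square$$

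The next lemma is the secret sharing scheme of Massey (1993).

**Lemma A.2.** *For all sufficiently large $b$, there are distributions $\pi_0,\pi_1$ on $\{\pm1\}^b$ whose supports are at Hamming distance at least $b/10$. Under each of them, any set of at most $b/10$ coordinates is uniformly distributed.*

*Proof.* Take a uniformly random binary linear code of length $b+1$ and dimension $\lfloor b/2\rfloor$. For large $b$, at most $2^{0.48b}$ nonzero words have weight at most $b/10+1$. Each lies in the code or its dual with probability $O(2^{-b/2})$. So some code has distance and dual distance above $b/10+1$.

In a uniform codeword of this code, any set of at most $b/10+1$ coordinates is uniform. Let $\pi_i$ be the law of the last $b$ coordinates, written as signs, given that the first equals $i$. $\square$

**Lemma A.3.** *A Gaussian vector $Z$ with any mean and covariance $\Omega$ satisfies $\mathbb P(\|Z\|^2\le a)\le e\,(1+2\operatorname{Tr}\Omega/a)^{-1/2}$ for $a>0$.*

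*Proof.* The probability is at most $e\,\mathbb Ee^{-\|Z\|^2/a}\le e\det(I+2\Omega/a)^{-1/2}$. The determinant is at least $1+2\operatorname{Tr}\Omega/a$. $\square$

**Lemma A.4 (Matrix Chernoff bound; Tropp, 2012).** *Consider $m$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$. Their average dominates $I/2$ with probability at least $1-de^{-m/(8B)}$.*

## B Proof of Main Results

### Proof of Proposition 4.1

Fix $h,\nu,\eta$. Let $G=F\cap(h+B_Q(\nu,\eta))$ and $r=A\nu+2\epsilon$. We may assume $\operatorname{diam}G>2r$.

Choose a set $\Gamma$ of $\lceil A/\epsilon\rceil$ numbers such that every point of $[-1,1]$ is within $\epsilon/A$ of $\Gamma$. Put $\theta=1/(100n)$ and $\Lambda=\log(|\Gamma|/\theta)$. Run the learner on artificial labels, answering each query at $x$ independently from
$$(1-\theta)\,N(h(x),\sigma^2)+\frac\theta{|\Gamma|}\sum_{t\in\Gamma}N(t,\sigma^2).\tag{6}$$
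Here $N(t,0)$ is a point mass. Let $\Pi$ be the law of the output.

Take $f=h+e+s\in G$ with $\|e\|\le\nu$ and $\chi_Q(s)\le\eta$. Let $S=\{x:|s(x)|>\sigma\}$. Define $g=h+s$ off $S$, and let $g(x)$ be a nearest point of $\Gamma$ to $f(x)$ on $S$. Then $\|g-f\|\le\nu+\epsilon/A$. With regression function $g$ and Gaussian noise, the output lies in $U_f=\{u:\|u-f\|\le r\}$ with probability at least $2/3$.

Bound the mixture (6) from below by a single component. This is the component centered at $g(x)$ on $S$, and the one centered at $h(x)$ off $S$. The Kullback–Leibler divergence from $N(g(x),\sigma^2)$ to (6) is then at most
$$\Lambda\min\{1,s(x)^2/\sigma^2\}+\log\frac1{1-\theta}.$$
The queried points have the same law in both experiments, and the labels are conditionally independent given the points. So the divergence between the two experiments is at most
$$\mathrm{KL}:=n\Lambda\eta+1/99 .$$
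Only the marginal $Q$ enters this bound.

Since $\operatorname{diam}G>2r$, two of the balls $U_f$ are disjoint, and one of them has $\Pi(U_f)\le1/2$. Pinsker's inequality gives $\mathrm{KL}\ge1/18$, so $n\Lambda\eta\ge1/22$. For every $f\in G$, data processing gives $\frac23\log(1/\Pi(U_f))\le\mathrm{KL}+\log2$. Therefore
$$\mathcal H(G,r)\le\tfrac32\big(n\Lambda\eta+\tfrac1{99}+\log2\big)\le25\,n\Lambda\eta .\qquad\square$$

### Proof of Proposition 4.2

*Entropy.* We have $G_0=F\cap B_Q(0,1)$. By Definition 3.1, every set constructed by Algorithm 1 satisfies
$$\mathcal H(G_i,r_i)\le DL^{-i}.$$
Thus Step 2 is always possible. Since $DL^{-k}=1/2<\log2$, the last set $G_i$ is empty or has diameter at most $2r_i$.

*Correctness.* Fix $f\in F$, and suppose $\beta\ge\max\{\epsilon,\|g-f\|\}$. Suppose also that $f\in G_{i-1}$. With probability at least $1-\gamma$, the list contains a point within $r_{i-1}$ of $f$, and hence within $\nu$ of $g$. Lemma A.1 then gives $f-\hat u\in B_Q(\nu_i,L^{-i})$, except with probability $\gamma$. So $f$ belongs to every $G_i$ with probability at least $1-2k\gamma$.

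The radii satisfy $r_0\le\beta$ and $r_i\le A(1+1/k)r_{i-1}+4A\beta$. Hence $r_i\le5ekA^k\beta\le14kA^k\beta$ for $i\le k$. The output is therefore within $28kA^k\beta$ of $f$.

*Unknown misspecification.* We use Lepski's method. Let $J=\lceil\log_2(2/\epsilon)\rceil$ and $\gamma=1/(6k(J+1))$. Run the algorithm with $\beta_j=2^j\epsilon$ for $0\le j\le J$, using the same $k$ batches in every run. Call the outputs $\hat f_j$, and put $R_j=28kA^k\beta_j$. Return $\hat f_j$ for the smallest $j$ such that $\|\hat f_j-\hat f_l\|\le2R_l$ for all $l\ge j$.

If $\|g-f\|>2$, every element of $F$ is accurate enough. Otherwise let $j_*$ be the smallest index with $\beta_{j_*}\ge\|g-f\|$. With probability at least $2/3$, all runs with $j\ge j_*$ succeed. Then $j_*$ passes the test, and the returned function has error at most
$$3R_{j_*}\le168kA^k(\|g-f\|+\epsilon).$$

*Number of labels.* By Lemma A.1, stage $i$ needs at most
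$$Ck^2\log(2kD)\,\big(DL^{1-i}+\log(1/\gamma)\big)L^i$$
labels. We have $L\le2D^{1/k}$, $L^i\le2D$ and $\log(1/\gamma)\le C\log(2k/\epsilon)$. Summing over the $k$ stages gives the stated bound. $\square$

## C Proof of Sharpness

We build a class with $k+2$ levels of geometrically increasing norm. Each level except the last stores the next one in secret-shared form. A design that labels whole groups of shares can read these messages. Independent sampling cannot.

*The class.* Put $a=A/80\ge2$, $M=L^{k+1}$ and $b=\lceil C_1\log M\rceil$, where $C_1$ is a large absolute constant. The assumption on $L$ ensures $L\ge12b$.

The set $\mathcal X$ has levels $0,\dots,k+1$. Each level consists of $M$ disjoint *tuples* of $b$ points. Level $j$ is divided into $L^j$ *regions* of $M_j=L^{k+1-j}$ tuples. A *state* of level $j$ consists of one region, called active, and a sign for each point of that region. There are at most $2^{2bM_j}$ states.

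For each $j\le k$, encode the states of level $j+1$ by words in $\{0,1\}^{M_j}$ at pairwise distance at least $M_j/4$. This is possible because the Gilbert–Varshamov bound supplies $e^{M_j/8}\ge2^{2bM_{j+1}}$ such words.

A function in $F$ is specified by one state for each level, subject to the following rule. For $j\le k$, let $w$ be the word encoding the state of level $j+1$. Then the signs of the $i$-th active tuple of level $j$ must lie in the support of $\pi_{w_i}$ from Lemma A.2.

On level $j$, the function equals $\theta_j=(a\sqrt L)^{j-k-1}$ times the signs on the active region, and zero elsewhere. Its restriction to level $j$ has norm $a^j\epsilon$, where
$$\epsilon=(a\sqrt L)^{-k-1}/\sqrt{k+2}.$$

*Proof of Theorem 4.4(1).* On each level $j\le k$, draw $n_0=\lceil C_2bL^k\rceil$ independent uniform tuples and label all their points. This uses $n=(k+1)bn_0$ labels.

Read a tuple as $0$, $1$ or *inactive* according to which of $\theta_j\operatorname{supp}\pi_0$, $\theta_j\operatorname{supp}\pi_1$ and $\{0\}$ is nearest to its label vector. These three sets are at squared Euclidean distance at least $0.4\,b\theta_j^2$ from one another. A wrong reading therefore requires $\sum(g-f)^2\ge0.1\,b\theta_j^2$ on that tuple. Put $\beta=\|g-f\|$. If $\beta\le a^j\epsilon/20$, at most $M_j/40$ tuples of level $j$ would be misread.

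A *hypothesis* consists of a region of level $j$ and a state of level $j+1$. It predicts the reading of every tuple of level $j$. There are at most $2^{3bM_{j+1}}$ hypotheses. Choose one with the fewest disagreements on the sampled tuples.

Suppose $\beta\le a^j\epsilon/20$. The true hypothesis disagrees with at most $M_j/40$ of all $M$ readings. Every other hypothesis disagrees with at least $M_j/5$. Moreover, $n_0M_j/M\ge C_2bM_{j+1}$. For large $C_2$, Chernoff's bound and a union bound show that the choice is correct except with probability $e^{-b}\le1/(3(k+1))$.

Output zero on level $0$ and the decoded states on the other levels. With probability at least $2/3$, the error is at most
$$\epsilon+\sum_{j:\ a^j\epsilon<20\beta}2a^{j+1}\epsilon\le\epsilon+80a\beta=\epsilon+A\beta .\qquad\square$$

*Proof of Theorem 4.4(2).* Fix $Q$ and a number of labels $m\le M/(10A^{2k})$. Call a tuple *heavy* if its $Q$-probability exceeds $1/m$. There are at most $m$ heavy tuples.

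Draw $f\in F$ as follows. On level $k+1$, choose a uniform region, which is a single tuple, and make all its signs positive. Then, for $j=k,\dots,0$, choose a uniform region and draw its tuples independently from the prescribed distributions $\pi_{w_i}$. Obtain $g$ from $f$ by setting the heavy tuples of levels $0,\dots,k$ to zero.

A heavy tuple of level $j$ contributes $a^{2j}\epsilon^2/M$ to $\mathbb E\|g-f\|^2$. Hence $\mathbb E\|g-f\|^2\le\epsilon^2/10$, and $\|g-f\|\le\epsilon$ with probability at least $0.9$. An $(A',A'\epsilon)$-accurate learner would therefore satisfy
$$\mathbb P\big(\|\hat f-f\|\le a^{k+1}\epsilon/2\big)\ge0.6.\tag{7}$$

A tuple that is not heavy receives more than $b/10$ queries with probability at most $1/\lceil b/10\rceil!$. For large $C_1$, the probability that this happens to any such tuple is at most $0.1$. Condition on query points for which it does not happen. The query points are independent of $f$.

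On each level $j\le k$, a label is now zero unless it lies in an active tuple that is not heavy. By Lemma A.2, the signs at the distinct queried points of those tuples are independent and uniform, whatever the states of the higher levels are. Applying this successively to $j=0,\dots,k$ shows that the labels of these levels are jointly independent of the active region of level $k+1$.

The labels of level $k+1$ all vanish except with probability $m/M\le0.1$. Let $\tilde f$ be the output when those labels are replaced by zeros. Then $\tilde f$ is independent of the active region of level $k+1$. Functions with different active regions on that level are at distance at least $\sqrt2\,a^{k+1}\epsilon$. So $\|\tilde f-f\|\le a^{k+1}\epsilon/2$ has probability at most $1/M\le0.1$.

The probability in (7) is thus at most $0.3$, a contradiction. $\square$

## D Proofs for RKHS

Throughout, $f\in F$ and $\beta=\|g-f\|$.

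### Proof of Theorem 5.1

*Upper bound.* After $T$ is replaced by $PT$, we have
$$\sum_x\rho(x)\|T_x\|\le\mathcal W,\qquad\sum_x\rho(x)\|T_x\|^2=\|T\|_{\rm HS}^2\le A^2d(\epsilon),\qquad\sup_{u\in F}\|Tu-u\|\le2\epsilon .$$
This settles the case $T=0$. Otherwise, condition on $f_t$. The increment has mean $T(g-f_t)$. Before projection, the bias is therefore
$$\|(T-I)(f-f_t)+T(g-f)\|\le4\epsilon+A\beta .$$
By the choice of $q$ and $m$, the variance is at most
$$\frac1m\sum_{x:\,q(x)>0}\frac{\rho(x)\|T_x\|^2}{q(x)}\big(\sigma^2+(g-f_t)(x)^2\big)\le\frac{2\sigma^2\mathcal W^2+2A^2d(\epsilon)\|g-f_t\|^2}{m}\le\epsilon^2+\frac{\|g-f_t\|^2}4 .$$
Projection onto the convex set $F$ does not increase the distance to $f$. Hence
$$\mathbb E\|f_{t+1}-f\|^2\le\tfrac12\,\mathbb E\|f_t-f\|^2+C(A\beta+\epsilon)^2 .$$
Iterate from $\|f_0-f\|\le1$ and apply Markov's inequality.

*Lower bound.* Consider an $(A,\epsilon)$-accurate sequential learner with $n$ labels. Let $f\in H$ and $e\in\mathbb R^{\mathcal X}$ be independent centered Gaussian vectors with
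$$\mathbb E\|f\|_H^2\le1/100,\qquad\mathbb E\|e\|^2\le\epsilon^2/(100A^2).\tag{8}$$
Use $g=f+e$ and Gaussian noise. With probability at least $0.98$, we have $f\in F$ and $A\|e\|\le\epsilon$. So $\mathbb P(\|\hat f-f\|\le2\epsilon)>0.65$.

Each query depends only on earlier observations and on the learner's independent randomness. Given the transcript, $f$ is therefore Gaussian, with the same covariance $\Omega_{\mathbf x}$ as if the realized queries $\mathbf x$ had been fixed in advance. If $\operatorname{Tr}\Omega_{\mathbf x}>40\epsilon^2$ for every $\mathbf x$, Lemma A.3 would bound the success probability by $0.6$. Hence some fixed $\mathbf x$ satisfies
$$\operatorname{Tr}\Omega_{\mathbf x}\le40\epsilon^2.\tag{9}$$

The posterior mean for this $\mathbf x$ has the form $\sum_iy_iv_i$, and its mean squared error is $\operatorname{Tr}\Omega_{\mathbf x}$. Define $Tu=\sum_iu(x_i)v_i$. Cauchy–Schwarz gives $(\sum_x\rho(x)\|T_x\|)^2\le n\sum_i\|v_i\|^2$. Therefore
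$$\mathbb E\|Tf-f\|^2+\mathbb E\|Te\|^2+\frac{\sigma^2}n\Big(\sum_x\rho(x)\|T_x\|\Big)^2\le40\epsilon^2 .$$

The left side is continuous, convex in $T$, and affine in the pair of covariances. The pairs satisfying (8) form a compact convex set. By the minimax theorem, a single $T$ makes the left side at most $41\epsilon^2$ for all such pairs. Rank-one covariances give $\sup_{u\in F}\|Tu-u\|\le65\epsilon$ and $\|T\|_{\rm op}\le65A$. Thus
$$n\ge\frac{\sigma^2\mathcal W(100A,100\epsilon)^2}{41\epsilon^2}.$$

Finally, suppose $d'=d(100\epsilon)\ge1$. Take $e=0$, and let $f$ be isotropic in $E_{100\epsilon}$ with $\mathbb E\|f\|^2=100\epsilon^2$. Then (8) holds by (2). Any $n$ linear observations leave $\operatorname{Tr}\Omega_{\mathbf x}\ge100\epsilon^2(1-n/d')$. By (9), $n\ge0.6\,d'$. $\square$

### Proof of Theorem 5.2

*Upper bound.* Put $L=(2d)^{1/k}$, $B=(1+\mathcal R(A,\epsilon))L$ and $f^\circ=Pf$. We construct deterministic subspaces $V_i\subset E_\epsilon$ and estimates $f_i\in E_\epsilon$, and we control
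$$\Delta_i=\operatorname{dist}(f^\circ,\ f_i+V_i).$$
Start with $V_0=E_\epsilon$ and $f_0=0$, so that $\Delta_0=0$. Stop when $V_i=\{0\}$. Each stage has three steps.

*Step 1: cap the leverage.* We use the reweighting of Cohen et al. (2015). For $w:\mathcal X\to[0,1]$, define
$$|u|_w^2=\sum_x\rho(x)w(x)u(x)^2+\epsilon^2\|u\|_H^2,\qquad\ell_w(x)=\max_{0\ne u\in V_i}\frac{u(x)^2}{|u|_w^2}.$$
The map $w\mapsto\min\{1,B/\ell_w\}$ is continuous and monotone, where $B/0=\infty$. Its iterates from $w\equiv1$ decrease to a fixed point $w$.

Expanding $\ell_w$ in a $|\cdot|_w$-orthonormal basis gives $\sum_x\rho(x)w(x)\ell_w(x)\le\dim V_i$. Also $w\ell_w\le B$, with equality on $S=\{w<1\}$. Hence
$$\rho(S)\le\dim V_i/B.\tag{10}$$

*Step 2: fit.* Take $m=\lceil CB\log(2kd)+\sigma^2d/\epsilon^2\rceil$ fresh uniform labels. Let $f_{i+1}$ minimize
$$\frac1m\sum_jw(x_j)(y_j-h(x_j))^2+\epsilon^2\|h\|_H^2$$
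over $h\in f_i+V_i$. By Lemma A.4, there is an event $\mathcal E_i$ of probability at least $1-1/(6k)$ on which the empirical version of $|u|_w^2$ is at least $|u|_w^2/2$ for all $u\in V_i$.

Let $h_0$ be the point of $f_i+V_i$ nearest to $f^\circ$. By (2),
$$\|g-h_0\|\le\beta+\epsilon+\Delta_i,\qquad\epsilon\|h_0\|_H\le\epsilon+\Delta_i,\qquad|h_0-f^\circ|_w\le\sqrt2\,\Delta_i .$$
On $\mathcal E_i$, the normal equations bound $|f_{i+1}-h_0|_w$ by twice the norm, on $(V_i,|\cdot|_w)$, of the functional
$$u\mapsto\frac1m\sum_jw(x_j)\big(y_j-h_0(x_j)\big)u(x_j)-\epsilon^2\langle h_0,u\rangle_H .$$
Given $f_i$, the mean of this functional has norm at most $\|g-h_0\|+\epsilon\|h_0\|_H$. Its variance is at most
$$\frac1m\sum_x\rho\,w^2\ell_w\big(\sigma^2+(g-h_0)^2\big)\le\frac{\sigma^2d+B\|g-h_0\|^2}{m}\le\epsilon^2+\|g-h_0\|^2 .$$
It follows that
$$\mathbb E\big[\,|f_{i+1}-f^\circ|_w^2\,\mathbf 1_{\mathcal E_i}\mid f_i\big]\le C\big(\Delta_i^2+(\beta+\epsilon)^2\big).\tag{11}$$

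*Step 3: keep the unresolved directions.* Diagonalize the quadratic form $\|u\mathbf 1_{S^c}\|^2+\epsilon^2\|u\|_H^2$ on $(E_\epsilon,\|\cdot\|)$. Let $V_{i+1}$ be spanned by the eigenvectors with eigenvalue at most $A^{-2}$. This space satisfies (3), and it is zero if $S$ is empty. By (10),
$$\dim V_{i+1}\le\mathcal R(A,\epsilon)\,\rho(S)\le\dim V_i/L .$$
The form is at most $|u|_w^2$, because $w=1$ off $S$. Hence $\Delta_{i+1}\le A|f_{i+1}-f^\circ|_w$.

Since $dL^{-k}<1$, the procedure stops at some $i\le k$. At that point $\|f_i-f\|\le\Delta_i+\epsilon$. The intersection $\mathcal E$ of the events from Step 2 has probability at least $5/6$. Iterating (11) gives
$$\mathbb E[\Delta_i^2\mathbf 1_{\mathcal E}]\le(CA)^{2k}(\beta+\epsilon)^2 .$$
Markov's inequality completes the upper bound.

*Lower bound.* Suppose $G$ contains a ball of radius at least $2r$ in a nonzero subspace $V$. Any ball of radius $r$ covers at most a fraction $2^{-\dim V}$ of its volume. Averaging over that ball gives $\mathcal H(G,r)\ge\dim V\log2$.

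Let $(V,S)$ satisfy (3) with $6A$ in place of $A$. The ball of radius $6A\epsilon$ in $V$ lies in $F\cap B_\rho(\epsilon,\rho(S))$. Since $6A\epsilon\ge2(A\epsilon+2\epsilon)$, we obtain
$$\mathcal D_\rho(A,2\epsilon)\ge\mathcal R(6A,\epsilon)\log2 .$$
If $\sigma>0$, the ball of radius $4\epsilon$ in $E_{4\epsilon}$ lies in $F\cap B_\rho(0,16\epsilon^2/\sigma^2)$. This gives
$$\mathcal D_\rho(A,2\epsilon)\ge\frac{\sigma^2d(4\epsilon)\log2}{16\epsilon^2}.$$
Now apply Proposition 4.1. $\square$

### Proof of (4) and (5)

Taking $T=P$ and applying Cauchy–Schwarz gives $\mathcal W^2\le d(\epsilon)$. Taking $S=\mathcal X$ and $V=E_{A\epsilon}$ gives $\mathcal R\ge d(A\epsilon)$.

For an $L^2(\rho)$-orthonormal system $(u_j)$ in $E_\epsilon$, we have
$$\sum_ju_j(x)^2\le2\|(\Sigma+\epsilon^2)^{-1/2}K_x\|_H^2 .$$
Averaging over $x$ gives $d(\epsilon)\le2\mathcal N_\infty(\epsilon^2)$. Under (3), every $u\in V$ has $\|u\mathbf 1_S\|^2\ge\frac34\|u\|^2$. Summing over an orthonormal basis of $V$ gives $\frac34\dim V\le2\rho(S)\mathcal F_\infty(\epsilon^2)$. This proves (4).

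The moment condition gives $\|u\mathbf 1_S\|^2\le\sqrt{\kappa\rho(S)}\,\|u\|^2$. If (3) holds with $V\ne\{0\}$, then $\rho(S)\ge9/(16\kappa)$. This proves the first bound in (5).

For the second bound, let $u_1,\dots,u_{d'}$ be an orthonormal basis of $E_{2\epsilon}$, and put $\ell=\sum_ju_j^2$. Let $T$ attain $\mathcal W$, and let $t(x)$ be the norm of the projection of $T_x$ onto $E_{2\epsilon}$. Since $2\epsilon u_j\in F$, we have $\langle Tu_j,u_j\rangle\ge1/2$. Hölder's inequality gives
$$\frac{d'}2\le\sum_x\rho(x)t(x)\sqrt{\ell(x)}\le\big(\|t\|_{L^1(\rho)}\,\|t\|\,\|\ell\|\big)^{1/2}\le\big(\mathcal W\cdot A\sqrt{d'}\cdot\sqrt\kappa\,d'\big)^{1/2}.$$
Rearranging proves the second bound. $\square$
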